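\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{A short proof of the limit theorems for the sample autocovariance
of a L\'evy-driven moving average with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spangenberg's theorems give Rosenblatt and stable limits for the sample
autocovariance of a continuous-time moving average with long memory. We prove
them without discretising the kernel or truncating the noise. Up to a
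negligible term, the statistic is a double stochastic integral plus a sum of
i.i.d.\ variables, and the two limits follow from the classical normal and
stable limit theorems. The proof removes three hypotheses in the heavy-tailed
case and also yields the limit on the boundary between the two regimes.
\end{abstract}

\section{Introduction}

Consider a linear process $\sum_{j\geq 0}\psi_jZ_{t-j}$, $t\in\Z$, with centred
i.i.d.\ noise and coefficients $\psi_j\sim C_dj^{d-1}$, where $0<d<\frac12$.
Horv\'ath and Kokoszka \cite{HK} found three kinds of limit for its sample
autocovariance. For noise with a fourth moment, the limit is normal if
$d<\frac14$ and Rosenblatt if $d>\frac14$. For noise with tail index
$\alpha\in(2,4)$, it is stable if $d<\frac1\alpha$ and Rosenblatt if
$d>\frac1\alpha$.

In continuous time the noise becomes a two-sided L\'evy process
$(L_t)_{t\in\R}$, and the model is the $L^2$-integral
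\[X_t:=\int_{\R}f(t-s)\,dL_s,\quad t\in\R.\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(A)] $\E[L_1]=0$ and $\Var(L_1)=\sigma^2\in(0,\infty)$. The kernel $f$ is
measurable, bounded and zero on $(-\infty,0]$, and $f(t)\sim C_dt^{d-1}$ as
$t\to\infty$ for some $d\in(0,\frac12)$ and $C_d>0$.
\end{itemize}
The autocovariance at lag $h\in\mathbb{N}_0$ and its estimator are
\[\gamma(h)=\sigma^2\int_\R f(s)f(s+h)\,ds,\qquad
\hat\gamma_N(h):=\frac1N\sum_{t=1}^NX_tX_{t+h}.\]
Conditions for asymptotic normality were given by Cohen and Lindner \cite{CL},
and Drapatz \cite{Drapatz} obtained stable limits for noise of infinite
variance. The Rosenblatt and stable limits under (A) are due to Spangenberg
\cite[Theorems 2.1 and 3.1]{Sp}. We normalise the Rosenblatt variable as in
\cite{HK,Sp}: for $\delta\in(\frac14,\frac12)$ and a two-sided standard Brownian
motion $W$,
\begin{equation}\label{rosenblatt}
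\begin{split}
U_\delta(1)&:=2\int_{x<y}\kappa_\delta(x,y)\,W(dx)W(dy),\\
\kappa_\delta(x,y)&:=\int_0^1(v-x)_+^{\delta-1}(v-y)_+^{\delta-1}\,dv.
\end{split}
\end{equation}

Our purpose is to give a short proof of both of Spangenberg's theorems. The
proof in \cite{Sp}, which is the only earlier one we know, replaces $f$ by a
step function of mesh $\varepsilon$ and estimates the error by moment
computations. In the stable case it also separates the large jumps from the
small ones and passes to a double limit in $N$ and $\varepsilon$. It relies on
the tail equivalence of $L_1$ with its L\'evy measure and on a limit theorem of
Davis and Resnick for moving averages.

We need none of these steps. It\^o's product formula writes
$N(\hat\gamma_N(h)-\gamma(h))$ exactly as a double integral with respect to $L$
plus a single integral with respect to the centred quadratic variation $V$ of
$L$. The double integral is treated by dominated convergence and the central
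limit theorem. The single integral has an explicit characteristic function,
because $V$ is again a L\'evy process. Finally, the same product formula shows
that $V_N$ is close to a centred sum of squared increments of $L$, so the stable
limit can be read off without any tail estimate.

Several ingredients are borrowed. Diagonal and off-diagonal terms are already
separated in \cite{HK,Sp}. Bai, Ginovyan and Taqqu \cite{BGT} used double L\'evy
integrals for quadratic forms of a continuously observed moving average with
finite fourth moment. Deducing a Rosenblatt limit from the $L^2$-convergence of
rescaled kernels is the method of Surgailis \cite{Surgailis}, see also
\cite[Section 14.3]{GKS}, and it is followed in \cite{HK,Sp} as well. We shorten
it by using a two-sided majorant. Lemma \ref{reduction} is a continuous-time
form of the familiar approximation of a filtered sum by an i.i.d.\ sum, as in
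Phillips and Solo \cite{PS}. Apart from standard facts on L\'evy processes and
characteristic functions, we quote only the normal and stable limit theorems for
i.i.d.\ variables.

Section 2 treats noise with a fourth moment, and Section 3 treats regularly
varying noise. Section 4, which the proofs do not depend on, deals with the
boundary case $d=\frac1\alpha$.

We end with some notation. We fix $H\in\mathbb{N}_0$, and $(\,\cdot\,)_h$
denotes a vector indexed by $h=0,\ldots,H$. Intervals are bounded and of the form
$A=(a,b]$, with $|A|:=b-a$ and $L(A):=L_b-L_a$. We write
$x_+^{\delta-1}:=x^{\delta-1}1_{(0,\infty)}(x)$ and
$(\phi\otimes\psi)(x,y):=\phi(x)\psi(y)$. Unspecified limits are taken as
$N\to\infty$. By (A), there is a constant $K$ such that
\begin{equation}\label{bound}
|f(u+\theta)|\leq K(1+|u|)^{d-1},\qquad u\in\R,\quad 0\leq\theta\leq H+1.
\end{equation}
In particular, the series
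\[G_h(s):=\sum_{t\in\Z}f(t+s)f(t+h+s),\quad s\in\R,\]
converges absolutely, with a bound independent of $s$, and has period $1$.

\section{Theorem for noise with a fourth moment}

The first result is Theorem 2.1 of \cite{Sp}.

\begin{theorem}\label{fourth}
Assume \emph{(A)}, $\E[L_1^4]<\infty$ and $d\in(\frac14,\frac12)$. Then
\begin{equation}\label{rosenblattlimit}
N^{1-2d}\big(\hat\gamma_N(h)-\gamma(h)\big)_h\tod
C_d^2\sigma^2U_d(1)\,(1,\ldots,1).
\end{equation}
\end{theorem}

The proof rests on three lemmas. They assume only (A) and will be used again in
Section 3. We first recall the two integrals that occur in them.

Call a kernel \emph{elementary} if it has the form
$k=\sum_{j\neq l}c_{jl}1_{A_j\times A_l}$ with disjoint intervals
$A_1,\ldots,A_n$, and put
\[J_L(k):=\sum_{j\neq l}c_{jl}L(A_j)L(A_l).\]
The products $L(A_j)L(A_l)$ with $j<l$ are orthogonal and have second moment
$\sigma^4|A_j||A_l|$. Hence
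\begin{equation}\label{Jbound}
\E[J_L(k)^2]\leq 2\sigma^4\|k\|_2^2.
\end{equation}
Elementary kernels are dense in $L^2(\R^2)$, the diagonal being a null set. So
$J_L$ extends to a linear map on $L^2(\R^2)$ that satisfies \eqref{Jbound}. For
Brownian motion this is It\^o's construction of the double Wiener integral, and
$U_\delta(1)=J_W(\kappa_\delta)$.

Let $\tau^2$ be the Gaussian variance of $L$ and $\nu$ its L\'evy measure, so
that $\sigma^2=\tau^2+\int x^2\,\nu(dx)$. The quadratic variation
\[[L](A)=\tau^2|A|+\sum_{s\in A}(\Delta L_s)^2\]
is the limit in probability of $\sum_jL(A_j)^2$ along partitions of $A$ whose
mesh tends to zero \cite[Section II.6]{Protter}. It is a positive random measure
with mean $\sigma^2\,ds$. Let $V$ be the centred L\'evy process with increments
$V(A):=[L](A)-\sigma^2|A|$. Its characteristic exponent
\[\Psi(u)=\int(e^{iux^2}-1-iux^2)\,\nu(dx)\]
is Lipschitz continuous, and $\Psi(u)=o(u)$ as $u\to0$. For $g\in L^1(\R)$ the
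pathwise integral $\int g\,dV$ satisfies $\E|\int g\,dV|\leq2\sigma^2\|g\|_1$ and
\begin{equation}\label{cf}
\E\exp\Big(i\int g\,dV\Big)=\exp\int_\R\Psi(g(s))\,ds.
\end{equation}
Indeed, \eqref{cf} holds for step functions, and both sides are continuous on
$L^1(\R)$.

The first lemma is It\^o's product formula for deterministic integrands.

\begin{lemma}\label{product}
For $\phi,\psi\in L^2(\R)$, almost surely
\[\int\phi\,dL\int\psi\,dL-\sigma^2\int\phi\psi\,ds
=J_L(\phi\otimes\psi)+\int\phi\psi\,dV.\]
\end{lemma}

\begin{proof}
Each term is a bounded bilinear map from $L^2(\R)\times L^2(\R)$ to $L^1(\PP)$.
We may therefore take $\phi=1_A$ and $\psi=1_B$, where the intervals $A$ and $B$
are disjoint or equal. The disjoint case is the definition of $J_L$. If $A=B$,
cut $A$ into $n$ intervals $A_j$ of equal length. Then
\[L(A)^2=J_L\Big(\sum_{j\neq l}1_{A_j\times A_l}\Big)+\sum_jL(A_j)^2,\]
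and letting $n\to\infty$ gives $L(A)^2=J_L(1_{A\times A})+[L](A)$.
\end{proof}

Put $k_{N,h}(x,y):=\sum_{t=1}^Nf(t-x)f(t+h-y)$ and
\[R_{N,h}:=J_L(k_{N,h}),\qquad D_{N,h}:=\int_{(0,N]}G_h(-s)\,dV_s.\]
Since $G_h$ is periodic, $D_{N,h}$ is a sum of $N$ i.i.d.\ random variables.

\begin{lemma}\label{reduction}
$N(\hat\gamma_N(h)-\gamma(h))=R_{N,h}+D_{N,h}+o_\PP(N^{2d})$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{product} to each product $X_tX_{t+h}$. With
$g(u):=f(u)f(u+h)$, the remainder is exactly $\int e_N\,dV$, where
\begin{align*}
e_N(s)&:=k_{N,h}(s,s)-G_h(-s)1_{(0,N]}(s)\\
&\phantom{:}=\sum_{t\in\Z}g(t-s)\big[1_{(0,N]}(t)-1_{(0,N]}(s)\big].
\end{align*}
By \eqref{bound}, the functions $e_N$ are uniformly bounded. For fixed
$u=t-s>0$, the bracket is non-zero for exactly $2\min(\lfloor u\rfloor,N)$
integers $t$. Hence
\[\|e_N\|_1\leq2K^2\int_0^\infty u^{2d-2}\min(u,N)\,du=O(N^{2d}).\]
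As $N^{-2d}e_N\to0$ uniformly and $\Psi(u)=o(u)$, we obtain for every
$\lambda\in\R$
\[\int_\R\big|\Psi(\lambda N^{-2d}e_N(s))\big|\,ds
\leq o(1)\,N^{-2d}\|e_N\|_1\to0.\]
By \eqref{cf}, $N^{-2d}\int e_N\,dV$ tends to zero in probability.
\end{proof}

The next lemma gives the Rosenblatt limit when $\delta=d$. When $\delta>d$, it
gives the bound on $R_{N,h}$ that is needed in the stable case.

\begin{lemma}\label{offdiagonal}
Let $\delta\in(\frac14,\frac12)$ with $\delta\geq d$, and put
$c:=\lim_{t\to\infty}t^{1-\delta}f(t)$. Thus $c=C_d$ if $\delta=d$, and $c=0$
otherwise. Then
\[N^{-2\delta}(R_{N,h})_h\tod c^2\sigma^2U_\delta(1)\,(1,\ldots,1).\]
\end{lemma}

\begin{proof}
The L\'evy process $L^N_t:=N^{-1/2}L_{Nt}$ has the same mean and variance as $L$,
so \eqref{Jbound} holds for $J_{L^N}$ too. The identity
$J_L(k)=J_{L^N}(Nk(N\cdot,N\cdot))$ is clear for elementary $k$ and extends by
continuity. Therefore $N^{-2\delta}R_{N,h}=J_{L^N}(\tilde k_{N,h})$, where
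\begin{align*}
\tilde k_{N,h}(x,y)&:=N^{1-2\delta}k_{N,h}(Nx,Ny)
=\int_0^1f_{N,0}(v,x)f_{N,h}(v,y)\,dv,\\
f_{N,h}(v,x)&:=N^{1-\delta}f(\lceil Nv\rceil+h-Nx).
\end{align*}
The argument of $f$ is $N(v-x)+\theta$ with $0\leq\theta\leq H+1$. For $v\neq x$,
(A) and \eqref{bound} thus give
\[f_{N,h}(v,x)\to c\,(v-x)_+^{\delta-1},\qquad
|f_{N,h}(v,x)|\leq K|v-x|^{\delta-1}.\]
The majorant $m(x,y):=\int_0^1|v-x|^{\delta-1}|v-y|^{\delta-1}\,dv$ is square
integrable. Indeed, $B:=\int_\R|x|^{\delta-1}|1-x|^{\delta-1}\,dx$ is finite, and
\begin{align*}
\|m\|_2^2&=\int_0^1\!\!\int_0^1
\Big(\int_\R|v-x|^{\delta-1}|w-x|^{\delta-1}\,dx\Big)^2dv\,dw\\
&=B^2\int_0^1\!\!\int_0^1|v-w|^{4\delta-2}\,dv\,dw<\infty.
\end{align*}
Dominated convergence in $v$ shows that $\tilde k_{N,h}\to c^2\kappa_\delta$
wherever $m<\infty$. Since $|\tilde k_{N,h}|\leq K^2m$, this convergence also
holds in $L^2(\R^2)$. By \eqref{Jbound},
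\begin{equation}\label{common}
N^{-2\delta}R_{N,h}=c^2J_{L^N}(\kappa_\delta)+o_\PP(1),\qquad h=0,\ldots,H.
\end{equation}

It remains to see that $J_{L^N}(k)\tod\sigma^2J_W(k)$ for every $k\in L^2(\R^2)$.
For elementary $k$, the left side is a fixed polynomial in the independent
increments $L^N(A_j)$, and these converge jointly to the $\sigma W(A_j)$ by the
central limit theorem. The general case follows by approximation, because
\eqref{Jbound} holds with the same constant for all $J_{L^N}$ and for
$\sigma^2J_W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fourth}]
By Lemma \ref{product}, $V_1=L_1^2-\sigma^2-J_L(1_{(0,1]^2})$, which is square
integrable. It\^o's isometry gives
\[\E[D_{N,h}^2]=N\Var(V_1)\int_0^1G_h(s)^2\,ds=o(N^{4d}).\]
Now apply Lemma \ref{reduction} and Lemma \ref{offdiagonal} with $\delta=d$.
\end{proof}

\section{Theorem for regularly varying noise}

Suppose now that $L_1$ is regularly varying with index $\alpha\in(2,4)$, that is,
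$\PP[|L_1|>y]=y^{-\alpha}\ell(y)$ with $\ell$ slowly varying. The sequence
\[a_N:=\inf\{y:\PP[|L_1|>y]<1/N\}\]
is then regularly varying with index $1/\alpha$. The squared increments
$(L_t-L_{t-1})^2$ are i.i.d., non-negative and regularly varying with index
$\alpha/2\in(1,2)$. The classical stable limit theorem, see
\cite[Section XVII.5]{Feller} or \cite[Section 2.2]{EKM}, states that
\begin{equation}\label{stableclt}
\frac1{a_N^2}\sum_{t=1}^N\big((L_t-L_{t-1})^2-\sigma^2\big)\tod M_1
\end{equation}
for an $\frac\alpha2$-stable random variable $M_1$. Let $(M_s)_{s\in[0,1]}$ be a
L\'evy process with this law at time $1$. It is the process called $M$ in
\cite{Sp}.

\begin{theorem}\label{heavy}
Assume \emph{(A)}, and let $L_1$ be regularly varying with index
$\alpha\in(2,4)$. If $d<\frac1\alpha$, then
\[\frac N{a_N^2}\big(\hat\gamma_N(h)-\gamma(h)\big)_h\tod
\Big(\int_0^1G_h(s)\,dM_s\Big)_h.\]
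If $d>\frac1\alpha$, then the Rosenblatt limit \eqref{rosenblattlimit} holds.
\end{theorem}

\begin{remark}
This contains Theorem 3.1 of \cite{Sp}, which has three further hypotheses:
$L_1$ is symmetric, $L$ has no Gaussian part and, for $d<\frac1\alpha$, the
analogues of $G_h$ for the step approximations of $f$ converge to $G_h$ in
$L^{\alpha/2}([0,1])$. We do not need a tail balance condition either.
\end{remark}

Only one more lemma is required.

\begin{lemma}\label{diagonal}
Under the assumptions of Theorem \ref{heavy}, for every $d\in(0,\frac12)$,
\[a_N^{-2}(D_{N,h})_h\tod\Big(\int_0^1G_h(s)\,dM_s\Big)_h.\]
\end{lemma}

\begin{proof}
Lemma \ref{product} with $\phi=\psi=1_{(t-1,t]}$ gives
\[\sum_{t=1}^N\big((L_t-L_{t-1})^2-\sigma^2\big)
=V_N+J_L\Big(\sum_{t=1}^N1_{(t-1,t]^2}\Big).\]
By \eqref{Jbound}, the last term has second moment at most $2\sigma^4N$. This is
$o(a_N^4)$ because $\alpha<4$. So \eqref{stableclt} implies
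$a_N^{-2}V_N\tod M_1$.

Let $\Phi$ be the characteristic exponent of $M$. We have shown that the
characteristic functions $\exp(N\Psi(u/a_N^2))$ converge to $\exp\Phi(u)$, and
such convergence is uniform on compact sets. As these functions have no zeros,
their continuous logarithms vanishing at $0$ converge in the same way
\cite[Lemma 7.7]{Sato}:
\[N\Psi(u/a_N^2)\to\Phi(u)\quad\mbox{uniformly on compact sets.}\]
Let $\lambda_0,\ldots,\lambda_H\in\R$. The function $G:=\sum_h\lambda_hG_h$ is
bounded and has period $1$, so \eqref{cf} yields
\begin{align*}
\E\exp\Big(\frac i{a_N^2}\sum_h\lambda_hD_{N,h}\Big)
&=\exp\int_0^1N\Psi\big(G(s)/a_N^2\big)\,ds\\
&\to\exp\int_0^1\Phi(G(s))\,ds=\E\exp\Big(i\int_0^1G\,dM\Big).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
We compare the terms in Lemma \ref{reduction}.

If $d<\frac1\alpha$, choose $\delta$ with $\max(d,\frac14)<\delta<\frac1\alpha$.
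By Lemmas \ref{reduction} and \ref{offdiagonal},
$N(\hat\gamma_N(h)-\gamma(h))=D_{N,h}+o_\PP(N^{2\delta})$. Since
$N^{2\delta}=o(a_N^2)$, Lemma \ref{diagonal} gives the claim.

If $d>\frac1\alpha$, then $a_N^2=o(N^{2d})$, and so $D_{N,h}=o_\PP(N^{2d})$ by
Lemma \ref{diagonal}. Since $d>\frac14$, Lemma \ref{offdiagonal} applies with
$\delta=d$ and gives \eqref{rosenblattlimit}.
\end{proof}

\section{Remarks}

For $d=\frac1\alpha$ the terms $R_{N,h}$ and $D_{N,h}$ can have the same order.
This case is left open in \cite[Remark 3.3]{Sp}, for lack of a joint limit. The
two terms turn out to be asymptotically independent. This is an instance of the
known independence of normal and non-normal stable limits of i.i.d.\ sums, see
Resnick and Greenwood \cite{RG}, and we check it directly. A mixed limit of the
same kind was found by Sly and Heyde \cite{SH} for functionals of Gaussian
sequences.

\begin{propo}
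Assume \emph{(A)}, let $L_1$ be regularly varying with index $\alpha\in(2,4)$,
and let $d=\frac1\alpha$. Along any subsequence on which $a_N^2/(a_N^2+N^{2d})$
tends to a limit $p\in[0,1]$,
\[\frac N{a_N^2+N^{2d}}\big(\hat\gamma_N(h)-\gamma(h)\big)_h\tod
\Big((1-p)C_d^2\sigma^2U_d(1)+p\int_0^1G_h\,dM\Big)_h,\]
where $U_d(1)$ and $M$ are independent.
\end{propo}

\begin{proof}
By Lemma \ref{reduction}, it is enough to show that the convergences in Lemma
\ref{offdiagonal} (with $\delta=d$) and Lemma \ref{diagonal} hold jointly, with
independent limits. By \eqref{common} and approximation with elementary kernels,
this follows once any finite family of increments of $L^N$ is asymptotically
independent of $a_N^{-2}(D_{N,h})_h$. Linear combinations of these two families
have the form
\[\xi_N=N^{-1/2}\int\phi(s/N)\,dL_s,\qquad
\eta_N=a_N^{-2}\int_{(0,N]}G(-s)\,dV_s,\]
with $\phi$ a step function and $G$ bounded.

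The pair $(L,V)$ is a L\'evy process with characteristic exponent
\[\Theta(u,w)=-\tfrac12\tau^2u^2+\int(e^{iux+iwx^2}-1-iux-iwx^2)\,\nu(dx).\]
Choose $q$ with $\frac\alpha2<q<\min(2,\alpha-1)$. Then $2<1+q<\alpha$, so
$\E|L_1|^{1+q}$ is finite, and hence so is $\int|x|^{1+q}\,\nu(dx)$
\cite[Theorem 25.3]{Sato}. Since $|e^{iz}-1|\leq\min(|z|,2|z|^{q/2})$,
\begin{align*}
|\Theta(u,w)-\Theta(u,0)-\Theta(0,w)|
&=\Big|\int(e^{iux}-1)(e^{iwx^2}-1)\,\nu(dx)\Big|\\
&\leq2|u||w|^{q/2}\int|x|^{1+q}\,\nu(dx).
\end{align*}
Insert $u=N^{-1/2}\phi(s/N)$ and $w=a_N^{-2}G(-s)1_{(0,N]}(s)$, and integrate
over $s$. The bivariate form of \eqref{cf} gives
\[\E[e^{i(\xi_N+\eta_N)}]=\E[e^{i\xi_N}]\,\E[e^{i\eta_N}]\,
\exp\big(O(N^{1/2}a_N^{-q})\big).\]
The last factor tends to $1$ because $q/\alpha>\frac12$.
\end{proof}

\begin{remark}
Section 4 of \cite{Sp} applies the two theorems to FICARMA processes, to sample
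autocorrelations and to an estimator of $d$ for fractional L\'evy noise. Those
arguments check (A) for the kernel and use the delta method. By Theorem
\ref{heavy}, they extend to centred, regularly varying noise of index
$\alpha\in(2,4)$ that is asymmetric or has a Gaussian part.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BGT} S. Bai, M. S. Ginovyan, M. S. Taqqu, Limit theorems for quadratic
forms of L\'evy-driven continuous-time linear processes, Stochastic Process.
Appl. \textbf{126}, 1036--1065, 2016.
\bibitem{CL} S. Cohen, A. Lindner, A central limit theorem for the sample
autocorrelations of a L\'evy driven continuous time moving average process,
J. Statist. Plann. Inference \textbf{143}, 1295--1306, 2013.
\bibitem{Drapatz} M. Drapatz, Limit theorems for the sample mean and sample
autocovariances of continuous time moving averages driven by heavy-tailed L\'evy
noise, ALEA Lat. Am. J. Probab. Math. Stat. \textbf{14}, 403--426, 2017.
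\bibitem{EKM} P. Embrechts, C. Kl\"uppelberg, T. Mikosch, \textsl{Modelling
Extremal Events}, Springer, 1997.
\bibitem{Feller} W. Feller, \textsl{An Introduction to Probability Theory and
Its Applications}, Vol. II, second edition, Wiley, 1971.
\bibitem{GKS} L. Giraitis, H. L. Koul, D. Surgailis, \textsl{Large Sample
Inference for Long Memory Processes}, Imperial College Press, 2012.
\bibitem{HK} L. Horv\'ath, P. Kokoszka, Sample autocovariances of long-memory
time series, Bernoulli \textbf{14}, 405--418, 2008.
\bibitem{PS} P. C. B. Phillips, V. Solo, Asymptotics for linear processes, Ann.
Statist. \textbf{20}, 971--1001, 1992.
\bibitem{Protter} P. Protter, \textsl{Stochastic Integration and Differential
Equations}, second edition, Springer, 2004.
\bibitem{RG} S. Resnick, P. Greenwood, A bivariate stable characterization and
domains of attraction, J. Multivariate Anal. \textbf{9}, 206--221, 1979.
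\bibitem{Sato} K. Sato, \textsl{L\'evy Processes and Infinitely Divisible
Distributions}, Cambridge University Press, 1999.
\bibitem{SH} A. Sly, C. Heyde, Nonstandard limit theorem for infinite variance
functionals, Ann. Probab. \textbf{36}, 796--805, 2008.
\bibitem{Sp} F. Spangenberg, Limit theorems for the sample autocovariance of a
continuous-time moving average process with long memory, arXiv:1502.04851, 2015.
\bibitem{Surgailis} D. Surgailis, Zones of attraction of self-similar multiple
integrals, Liet. Mat. Rink. \textbf{22}, 185--201, 1982.
\end{thebibliography}
\end{document}
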